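# The identified set of a high-dimensional spot volatility spectrum under leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory recovers the spectrum of a spot volatility matrix from high-frequency data if the dimension grows slowly enough. We find the dimension at which the law of the data stops determining this spectrum. We observe $n$ returns of a $p$-dimensional continuous martingale driven by $q\ge p$ Brownian motions. The spot eigenvalues are bounded away from zero and infinity, the volatility entries are $\gamma$-Hölder in mean square, and leverage is unrestricted. Put $\Theta_n=qp^{\min(2\gamma,1)}/n^{2\gamma}$, and suppose that the returns are exactly i.i.d. Gaussian with limiting population spectrum $F$. If $\Theta_n\to0$, the limiting spot spectrum must be $F$. If $\Theta_n\to\infty$, the possible time-constant limits are exactly the compactly supported laws on $(0,\infty)$ that dominate $F$ in convex order. For standard Gaussian returns we also determine, up to constants, how far the spot matrix can be from the identity. As applications, we obtain necessary and sufficient dimension conditions for identity and sphericity testing and, when $\gamma\le1/2$, for estimating the spectrum by any method. We also give the sharp conditions for the two limit theorems of Liu, Liu, Liu and Zhou (2025).

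## 1. Introduction

For independent observations, a covariance spectrum can be learned in situations where the matrix cannot. The Marčenko–Pastur equation (Silverstein, 1995) can be inverted when the dimension and the sample size are comparable (El Karoui, 2008), and the spectrum can be estimated from even fewer samples (Kong and Valiant, 2017). Identity and sphericity can be tested without relating the dimension to the sample size (Chen, Zhang and Zhong, 2010).

High-frequency returns have time-varying covariance. Zheng and Li (2011) and Heinrich and Podolskij (2014) studied how this affects the spectrum of realized covariance. Zheng and Li allow leverage, that is, dependence of the volatility on the price innovations, through only $o(p)$ coordinates. Liu, Liu, Liu and Zhou (2025), henceforth LLLZ, turn to the spot matrix and allow arbitrary leverage. For $\gamma$-Hölder volatility entries they prove a Marčenko–Pastur law when $q(p/n)^\gamma\to0$. They also state a central limit theorem and derive identity and sphericity tests.

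We ask how far any method could extend this theory. Our answer rests on a martingale whose volatility matrix has a prescribed spectrum and slowly turning eigenvectors, but whose samples have *exactly* the law of sampled Brownian motion. Such an example defeats every statistic at once. It yields a complete description of the limiting spot spectra compatible with Gaussian data when $\Theta_n\to0$ or $\Theta_n\to\infty$ (Theorem 2), and the sharp size of the ambiguity at finite $n$ (Theorem 1). For $\gamma=1/2$ and $q=p$, identification is lost at $p\asymp\sqrt n$. Without leverage it holds for all $p=o(n)$.

The closest earlier construction we know is that of Brigo and Mercurio (2000). They match geometric Brownian motion on a grid with a scalar diffusion of different volatility, by means of a drift that grows as the grid is refined. Our example has no drift and obeys a Hölder bound uniformly in $n$. Fake Brownian motions (Hamza and Klebaner, 2007; Beiglböck et al., 2021) match one-time marginals, whereas we match the joint law of the sample. Ding and Zheng (2022) show that feedback from returns to covariance can move the sample spectrum away from the Marčenko–Pastur law. Here feedback has the opposite effect. The induction that makes our returns independent is modelled on the output theorem of Burke (1956).

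Section 2 gives the model. Section 3 contains the construction, the identification theorems and the sharp limit theorems. Section 4 treats testing, and Section 5 concludes.

**Notations:** We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. For random symmetric $p\times p$ matrices, $\langle A,A'\rangle_\star=p^{-1}\mathbb E\operatorname{tr}(AA')$, with norm $\|\cdot\|_\star$. The empirical spectral distribution (ESD) of $A$ is $F^A$, and $\mathcal W$ is the quadratic Wasserstein distance. The Hoffman–Wielandt inequality reads $\mathcal W(F^A,F^{A'})\le p^{-1/2}\|A-A'\|_F$. For $z\ne0$, $\hat z=z/|z|$. Positive constants $C,\epsilon$ never depend on $n,p,q$.

## 2. Setup and assumptions

On a filtered probability space, let
$$X_t=\int_0^t\sigma_s\,dB_s,\qquad c_t=\sigma_t\sigma_t^{\mathsf T},\qquad t\in[0,1],$$
where $B$ is a $q$-dimensional Brownian motion and $\sigma$ is $p\times q$. The data are $x_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n})$, $1\le i\le n$. Fix $\gamma\in(0,1]$, $L>0$ and $K\ge2$. Unless stated otherwise, $q\ge p\ge20$ and $n\ge2$.

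**Assumption 1.** The process $\sigma$ is adapted and continuous, and for all $s,t$,
$$K^{-1}I\preceq c_t\preceq KI,\qquad \max_{i,j}\mathbb E\big|\sigma_t^{(i,j)}-\sigma_s^{(i,j)}\big|^2\le L^2|t-s|^{2\gamma}.$$

Let $\mathcal M_n=\mathcal M_n(\gamma,L,K)$ be the class of these models. Every member satisfies
$$\|c_t-c_s\|_\star\le C\sqrt q\,|t-s|^\gamma.\tag{1}$$

**Remark 1.** This is Assumption 1 of LLLZ with uniform constants, zero drift, and the spectral bound of their Theorem 2. Our examples therefore belong to their model. Positive definiteness of $c_t$ forces $q\ge p$, and $\gamma>1$ would force constant volatility.

We say that a model **mimics** a nonrandom matrix $\Sigma$ if $x_1,\dots,x_n$ are i.i.d. $N(0,\Sigma)$. With $\bar\gamma=\min(\gamma,1/2)$, define
$$\Lambda_n=q\Big(\frac pn\Big)^{2\gamma},\qquad \Theta_n=\frac{q\,p^{2\bar\gamma}}{n^{2\gamma}},\qquad \rho_n=\min\big\{1,\Theta_n^{1/(4\bar\gamma+2)}\big\}.$$
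Note that $\Theta_n=\Lambda_n$ for $\gamma\le1/2$.

## 3. Asymptotic results

### 3.1. A volatility process with Brownian samples

The idea is clearest when the spectrum of a covariance matrix $D$ is symmetric about one. Half of a return, $Z\sim N(0,D/2)$, can be coupled with a vector $Z'\sim N(0,I-D/2)$ of the same length. Turning the eigenvectors of the volatility in a single plane changes the coordinates of that half-return from $Z$ to $Z'$. The second half adds an independent $N(0,D/2)$ vector. The full return is thus isotropic in the moving frame, and reveals nothing about that frame.

To keep the rotation small we use the following known inequality.

**Proposition 1** (Bakry and Émery, 1985; Otto and Villani, 2000). *Let $\mu$ be the uniform law on the unit sphere of $\mathbb R^p$, $p\ge3$, with its geodesic distance. If $\nu=h\mu$ is a probability measure with $h$ smooth and positive, then*
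$$\mathcal W(\nu,\mu)^2\le(p-2)^{-2}\int|\nabla\log h|^2\,d\nu .$$

**Lemma 1.** *Let $p\ge3$, let $J$ be a permutation matrix, and let $\Gamma$ be diagonal with $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$ and $\|\Gamma-I\|\le\delta$. There are $Z\sim N(0,\Gamma)$ and $Z'\sim N(0,J\Gamma J^{\mathsf T})$ such that*
$$|Z|=|Z'|,\qquad \mathbb E|\hat Z-\hat Z'|^2\le60\kappa^4\delta^2,$$
*and $(\Xi Z,\Xi Z')\overset d=(Z,Z')$ for every diagonal sign matrix $\Xi$.*

*Proof.* The two lengths have the same law, so take them equal. Given length $r$, the direction of $Z$ has density proportional to $\exp\{-r^2\theta^{\mathsf T}(\Gamma^{-1}-I)\theta/2\}$. The gradient of its logarithm has norm at most $r^2\kappa\delta$, and the same holds for $Z'$. By Proposition 1, the two conditional laws are within distance $2r^2\kappa\delta/(p-2)$.

Couple them optimally and measurably in $r$ (Villani, 2009, Corollary 5.22). The bound follows from $\mathbb E|Z|^4\le\kappa^2p(p+2)$ and $4p(p+2)\le60(p-2)^2$. Finally, multiply both vectors by one independent, uniformly random sign matrix. This preserves the marginals, because both covariances are diagonal. $\square$

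For $|z'|=|z|$, let $R(z',z)$ be the rotation in the plane of $z',z$ that takes $z'$ to $z$ and fixes the orthogonal complement. Set $R=I$ if $z'=z$, and $R=I-2\hat z\hat z^{\mathsf T}$ if $z'=-z\neq0$. For $z\ne0$,
$$\operatorname{rank}(R-I)\le2,\qquad \|R-I\|_F^2\le2|\hat z-\hat z'|^2,\qquad R(\Xi z',\Xi z)=\Xi R(z',z)\Xi.\tag{2}$$

**Proposition 2.** *Let $p\ge3$ and $m\ge2$. Let $D$ be diagonal with $\kappa^{-1}I\preceq D\preceq\kappa I$, and put $\delta=\|D-I\|$. Suppose that $m^{-1}\sum_{r=0}^{m-1}J^rDJ^{-r}=I$ for a permutation matrix $J$. Then there are a $p$-dimensional Brownian motion $W$ and an adapted process $c$ with $C^\infty$ paths such that:*

1. *$X=\int c^{1/2}dW$ mimics $I$.*
2. *Each $c_t$ differs from an orthogonal conjugate of $D$ by a matrix of rank at most four, and $c_0$ is such a conjugate. Moreover, $(2\kappa)^{-1}I\preceq c_t\preceq2\kappa I$ and $\|c_t-I\|\le2\delta$.*
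3. *For every $\gamma\in(0,1]$, with $C$ depending only on $\kappa$,*
$$\mathbb E\big[(c_t^{1/2}-c_s^{1/2})^2\big]\preceq Cm^2\,\delta^{4\bar\gamma+2}\,p^{-2\bar\gamma}\,(n|t-s|)^{2\gamma}\,I.$$

*Proof.* **Construction.** Put $\Gamma_l=m^{-1}\sum_{r<l}J^rDJ^{-r}$. Then
$$\Gamma_0=0,\qquad\Gamma_l=J\Gamma_{l-1}J^{\mathsf T}+D/m,\qquad\Gamma_m=I.$$
For $l\ge1$, apply Lemma 1 to $(m/l)\Gamma_l$ and rescale. This gives a coupling $\pi_l$ of $N(0,\Gamma_l)$ and $N(0,J\Gamma_lJ^{\mathsf T})$. Let $\pi_0$ be the point mass at $(0,0)$.

Choose a smooth function $\phi:[0,1]\to[-1/(2\kappa^2),1]$, all of whose derivatives vanish at the endpoints, with
$$\phi(0)=1,\qquad\phi(1)=0,\qquad\int_0^1\phi=0.$$

Take $W$, a Haar orthogonal matrix $U_0$, and uniform variables $\upsilon_1,\upsilon_2,\dots$, all independent. The variables $U_0$ and $\upsilon_j$ are $\mathcal F_0$-measurable. Set $t_j=j/(mn)$, $D_0=U_0DU_0^{\mathsf T}$, and $Z_{i,0}=0$ for all $i$. For $j=(i-1)m+l$ with $1\le l\le m$, proceed recursively.

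- At time $t_{j-1}$, use $\upsilon_j$ to draw $Z'_{i,l-1}$ from the conditional law of the second coordinate of $\pi_{l-1}$, given that the first equals $Z_{i,l-1}$. Set
$$R_j=R(Z'_{i,l-1},Z_{i,l-1}),\qquad U_j=U_{j-1}R_j,\qquad D_j=U_jDU_j^{\mathsf T}.$$
- On $[t_{j-1},t_j]$, set
$$c_t=D_j+\phi(mnt-j+1)(D_{j-1}-D_j),\qquad dX_t=c_t^{1/2}dW_t.$$
- At time $t_j$, set
$$\eta_j=\sqrt n\,U_j^{\mathsf T}(X_{t_j}-X_{t_{j-1}}),\qquad Z_{i,l}=Z'_{i,l-1}+\eta_j.$$

The path of $c$ is smooth. By (2), $D_{j-1}-D_j$ has rank at most four. Together with the range of $\phi$, this proves assertion 2.

**Law of the returns.** On $[t_{j-1},t_j]$ the path of $c$ is $\mathcal F_{t_{j-1}}$-measurable. Its integral over this interval is $D_j/(mn)$, because $\int\phi=0$. Hence $\eta_j\sim N(0,D/m)$ conditionally on $\mathcal F_{t_{j-1}}$. The $\eta_j$ are therefore i.i.d. and independent of $U_0$ and the $\upsilon_j$. By induction on $l$, $Z_{i,l}\sim N(0,\Gamma_l)$.

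Let $Q_i=R_{(i-1)m+1}\cdots R_{im}$ and $\zeta_i=Z_{i,m}\sim N(0,I)$. The pair $(Q_i,\zeta_i)$ is a fixed function of the $(\eta_j,\upsilon_j)$ in the $i$th sampling interval. These pairs are thus i.i.d. and independent of $U_0$. Since $R_jZ'_{i,l-1}=Z_{i,l-1}$,
$$U_jZ_{i,l}=U_{j-1}Z_{i,l-1}+\sqrt n\,(X_{t_j}-X_{t_{j-1}}).$$
Summing over $l$ gives
$$x_i=U_{im}\zeta_i,\qquad U_{im}=U_{(i-1)m}Q_i.$$

We claim that $x_1,\dots,x_i,U_{im}$ are independent, that the $x$'s are standard Gaussian, and that $U_{im}$ is Haar. This holds for $i=0$. Suppose it holds for $i-1$.

The pair $(Q_i,\zeta_i)$ is independent of $(x_1,\dots,x_{i-1},U_{(i-1)m})$. By right invariance of Haar measure, $U_{im}$ is Haar conditionally on $(x_1,\dots,x_{i-1},Q_i,\zeta_i)$. So $(x_1,\dots,x_{i-1})$, $\zeta_i$ and $U_{im}$ are mutually independent. Conditionally on $(x_1,\dots,x_{i-1},U_{im})$, the vector $x_i=U_{im}\zeta_i$ is then $N(0,I)$. This proves the claim and assertion 1.

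**Regularity.** Lemma 1 and (2) give $\mathbb E\|R_j-I\|_F^2\le C\delta^2$, and hence $\mathbb E\|Q_i-I\|_F^2\le Cm^2\delta^2$.

The sequence $Z_{i,1},Z'_{i,1},Z_{i,2},\dots,Z_{i,m}$ is a Markov chain. Each consecutive pair has a law invariant under sign matrices, so the whole chain does. By (2), $\Xi Q_i\Xi\overset d=Q_i$. Thus $M=\mathbb EQ_i$ is diagonal, with entries in $[-1,1]$. Since $1-y^k\le k(1-y)$ on $[-1,1]$,
$$\mathbb E\|Q_{i+1}\cdots Q_{i+k}-I\|_F^2=2\operatorname{tr}(I-M^k)\le2k\operatorname{tr}(I-M)\le Ckm^2\delta^2.$$
Any product $R_{j+1}\cdots R_{j'}$ consists of complete intervals and at most $2m$ other factors. Therefore
$$\mathbb E\|U_{j'}-U_j\|_F^2\le Cm^2\delta^2\{1+(j'-j)/m\}.$$

Put $u=n|t-s|$. Writing $D_j-I=U_j(D-I)U_j^{\mathsf T}$ shows that $\|D_{j'}-D_j\|_F\le2\delta\|U_{j'}-U_j\|_F$. This gives $\mathbb E\|c_t-c_s\|_F^2\le Cm^2\delta^4u$ for $u\ge1$. It also gives $\mathbb E\|\dot c_t\|_F^2\le Cm^2n^2\delta^4$. Combining these with $\|c_t-I\|\le2\delta$,
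$$\mathbb E\|c_t-c_s\|_F^2\le Cm^2\min\{\delta^4u^2,\ \delta^4u,\ p\delta^2\}.$$
For $\gamma\ge1/2$, the minimum is at most $\delta^4u^{2\gamma}$. For $\gamma\le1/2$, it is at most $(\delta^4u)^{2\gamma}(p\delta^2)^{1-2\gamma}$. In both cases it is at most $\delta^{4\bar\gamma+2}p^{1-2\bar\gamma}u^{2\gamma}$.

Let $G=c_t^{1/2}-c_s^{1/2}$. The square root is Lipschitz in Frobenius norm on matrices bounded below by $(2\kappa)^{-1}I$, so $\|G\|_F\le C\|c_t-c_s\|_F$. The process $U_0^{\mathsf T}cU_0$ is independent of $U_0$, so $\mathbb EG^2=p^{-1}\mathbb E\|G\|_F^2\,I$. Assertion 3 follows. $\square$

The next lemma converts assertion 3 into an entrywise bound for any $q\ge p$.

**Lemma 2.** *Let $X=\int A\,dW$, with $A$ a continuous adapted $p\times p$ process satisfying $\mathbb E[(A_t-A_s)(A_t-A_s)^{\mathsf T}]\preceq\beta(s,t)I$. On an extended space, $X=\int\sigma\,dB$ with $B$ of dimension $q$, $\sigma\sigma^{\mathsf T}=AA^{\mathsf T}$, and $\mathbb E|\sigma^{(i,j)}_t-\sigma_s^{(i,j)}|^2\le\beta(s,t)/q$.*

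*Proof.* Add to $\mathcal F_0$ an independent matrix $V$, uniform among $p\times q$ matrices with $VV^{\mathsf T}=I$. Take a further independent $q$-dimensional Brownian motion $W'$. Then $B=V^{\mathsf T}W+(I-V^{\mathsf T}V)W'$ is a Brownian motion with $VB=W$. Put $\sigma=AV$. Each column $v$ of $V$ is independent of $A$ and satisfies $\mathbb Evv^{\mathsf T}=I/q$, which gives the bound. $\square$

### 3.2. The identified set

We first measure how far the spot matrix can be from the covariance of the data.

**Theorem 1.** *There are $C,\epsilon>0$, depending only on $\gamma,L,K$, such that:*

*(i) Every model in $\mathcal M_n$ that mimics $\Sigma$ satisfies $\sup_t\|c_t-\Sigma\|_\star\le C\rho_n$.*

*(ii) Some model in $\mathcal M_n$ mimics $I$, although at every time and for every outcome $c_t$ has both eigenvalues $1\pm\epsilon\rho_n$, each with multiplicity at least $\lfloor p/2\rfloor-4$.*

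*Proof.* (i) Since $\Sigma=\int_0^1\mathbb Ec_t\,dt$, we have $\|c_t-\Sigma\|\le K$. We may therefore assume $\Theta_n\le1$.

Let $1\le k\le n/2$. Take two consecutive blocks of $k$ sampling intervals whose union starts at $s$ and contains $t$. For $a=1,2$, let $S_a$ be the average of $x_ix_i^{\mathsf T}$ over block $a$, and let $\bar c_a$ be the time average of $c$ there. By Itô's formula, $S_a-\bar c_a$ has mean zero given the past at the start of block $a$. The matrices $S_1,S_2$ are independent with mean $\Sigma$. Hence
$$0=\langle S_1-\Sigma,S_2-\Sigma\rangle_\star=\langle S_1-\Sigma,\bar c_2-c_s\rangle_\star+\langle\bar c_1-\Sigma,c_s-\Sigma\rangle_\star.$$

Put $d=\|c_s-\Sigma\|_\star$ and $w=\sqrt q\,(k/n)^\gamma$. Gaussian moments give $\|S_1-\Sigma\|_\star^2\le2K^2p/k$, and (1) gives $\|\bar c_a-c_s\|_\star\le Cw$. The identity above yields $d^2\le Cw\sqrt{p/k}+Cwd$. Using (1) once more,
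$$\|c_t-\Sigma\|_\star^2\le C\big(w\sqrt{p/k}+w^2\big).$$
If $\gamma>1/2$, take $k=1$, and the right side is at most $C\Theta_n^{1/2}$. If $\gamma\le1/2$, take
$$k=\lfloor k_*/2\rfloor,\qquad k_*=p\Lambda_n^{-1/(2\gamma+1)}=(p/q)^{1/(2\gamma+1)}n^{2\gamma/(2\gamma+1)}.\tag{3}$$
Then $p\le k_*\le n$ and $p/k\asymp w^2\asymp\rho_n^2$.

(ii) Let $\delta=\epsilon\rho_n$ with $\epsilon\le1/4$. Give $D$ the entries $1+\delta$ and $1-\delta$, each $\lfloor p/2\rfloor$ times, and one entry $1$ if $p$ is odd. Let $J$ exchange the two groups. Apply Proposition 2 with $m=\kappa=2$, and then Lemma 2.

The eigenvalues of $c_t$ lie in $[1/2,3/2]$, and the multiplicities follow from the rank bound. Finally,
$$\mathbb E|\sigma^{(i,j)}_t-\sigma_s^{(i,j)}|^2\le C\delta^{4\bar\gamma+2}\Theta_n^{-1}|t-s|^{2\gamma}\le C\epsilon^2|t-s|^{2\gamma},$$
so the model lies in $\mathcal M_n$ when $\epsilon$ is small. $\square$

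Now let $p\to\infty$ with $n$. Let $\Sigma_p$ be nonrandom, with eigenvalues in a fixed compact subset of $(0,\infty)$, and suppose that $F^{\Sigma_p}\to F$ weakly.

The **identified set** $\mathcal I$ consists of the nonrandom laws $H$ with the following property. For some $K$ and all large $n$, there are models in $\mathcal M_n(\gamma,L,K)$ that mimic $\Sigma_p$ and satisfy $F^{c_t}\to H$ weakly in probability for every $t$.

Write $H\succeq_{\rm cx}F$ if $\int f\,dH\ge\int f\,dF$ for all convex $f$. For compactly supported laws, this holds exactly when there are $\xi\sim F$ and $\xi'\sim H$ with $\mathbb E[\xi'\mid\xi]=\xi$ (Strassen, 1965).

**Theorem 2.** *(i) If $\Theta_n\to0$, then $\mathcal I=\{F\}$.*

*(ii) If $\Theta_n\to\infty$, then*
$$\mathcal I=\{H:\ H\text{ has compact support in }(0,\infty),\ H\succeq_{\rm cx}F\}.$$
*Each such $H$ is attained with $\mathcal W(F^{c_t},H)\to0$ uniformly over times and outcomes.*

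*Proof.* (i) Constant volatility gives $F\in\mathcal I$. Theorem 1(i) and the Hoffman–Wielandt inequality exclude every other limit.

(ii) Let $H\in\mathcal I$. Its support lies in $[K^{-1},K]$. For convex $f$, the map $A\mapsto\operatorname{tr}f(A)$ is convex. Since $\Sigma_p=\int_0^1\mathbb Ec_t\,dt$, Jensen's inequality gives
$$\int f\,dF^{\Sigma_p}\le\int_0^1\mathbb E\int f\,dF^{c_t}\,dt.$$
Bounded convergence yields $H\succeq_{\rm cx}F$.

Conversely, let $H$ belong to the right side. Realize Strassen's pair as $\xi=F^{-1}(\upsilon)$ and $\xi'=\xi\varrho$, where $\upsilon$ is uniform and $\mathbb E[\varrho\mid\upsilon]=1$. Then $\varrho\in[\kappa^{-1},\kappa]$ for some $\kappa$.

Fix $m\ge2$ and let $I_a=((a-1)/m,a/m]$. The constants below do not depend on $m$. Let $s_a$ be the average of $F^{-1}$ over $I_a$. Let $d_{a,l}$ be the average over $I_l$ of the quantile function of $\varrho$ given $\upsilon\in I_a$. Then $m^{-1}\sum_ld_{a,l}=1$ for each $a$.

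A bounded monotone function is within $Cm^{-1/2}$ in $L^2$ of its averages over these intervals. Thus the uniform law $H_m$ on the $m^2$ numbers $s_ad_{a,l}$ satisfies $\mathcal W(H_m,H)\le Cm^{-1/2}$.

Write $\Sigma_p=PTP^{\mathsf T}$, with $P$ orthogonal and $T$ diagonal and increasing. For $p\ge3m^2$, form $m$ consecutive coordinate blocks of size $p'=m\lfloor p/m^2\rfloor\ge p/(2m)$. Fewer than $m^2$ coordinates remain.

On block $a$, apply Proposition 2 to the matrix $D^{(a)}$ that lists $d_{a,1},\dots,d_{a,m}$, each $p'/m$ times in a row. Take $J$ to be the cyclic shift by $p'/m$. Use standard Brownian motion on the remaining coordinates, and make all the pieces independent. The resulting process $Y$ mimics $I$ and has a block diagonal spot matrix $\tilde c$.

The process $X=PT^{1/2}Y$ mimics $\Sigma_p$, and its spot eigenvalues lie in $[K^{-1},K]$ for some $K$ independent of $m$ and $n$. Apply Lemma 2 with $A=PT^{1/2}\tilde c^{1/2}$. It gives
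$$\mathbb E|\sigma^{(i,j)}_t-\sigma_s^{(i,j)}|^2\le Cm^3\Theta_n^{-1}|t-s|^{2\gamma}.$$
For fixed $m$, the model therefore belongs to $\mathcal M_n$ for all large $n$.

Let $\bar T$ equal $s_aI$ on block $a$ and agree with $T$ elsewhere. The quantile functions of $F^{\Sigma_p}$ converge in $L^2$, so $\limsup_np^{-1}\|T-\bar T\|_F^2\le C/m$. On block $a$, the matrix $\bar T^{1/2}\tilde c_t\bar T^{1/2}$ differs from a conjugate of $s_aD^{(a)}$ by a bounded matrix of rank at most four. The Hoffman–Wielandt inequality now gives
$$\limsup_n\ \sup_{t,\ \text{outcomes}}\mathcal W(F^{c_t},H)\le Cm^{-1/2}.$$
Letting $m=m_n\to\infty$ slowly enough completes the proof. $\square$

In particular, when $\Theta_n\to\infty$, standard Brownian samples are compatible with every compactly supported spectrum on $(0,\infty)$ that has mean one.

**Remark 2.** Leverage is essential. Suppose that $\sigma$ is independent of $B$ and that the model mimics $\Sigma$. Let $\bar c$ be the average of $c$ over one sampling interval. For each vector $v$, the second and fourth moments of $v^{\mathsf T}x_i$ show that $v^{\mathsf T}\bar cv$ has mean $v^{\mathsf T}\Sigma v$ and variance zero. Hence $\bar c=\Sigma$, and (1) gives $\|c_t-\Sigma\|_\star\le C\sqrt q\,n^{-\gamma}$. Without leverage, identification thus holds whenever $q=o(n^{2\gamma})$.

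### 3.3. Empirical spectral distribution and linear spectral statistics

The first consequence concerns all estimators.

**Theorem 3.** *Let $\gamma\le1/2$. Uniformly in $n,p,q$ and $t$,*
$$\inf_{\hat F}\sup_{\mathcal M_n}\mathbb E\,\mathcal W(\hat F,F^{c_t})\ \asymp\ \inf_{\hat c}\sup_{\mathcal M_n}\|\hat c-c_t\|_\star\ \asymp\ \rho_n,$$
*where the infima run over all estimators of a distribution and of a symmetric matrix, respectively. In particular, the spot ESD can be estimated uniformly consistently if and only if $\Lambda_n\to0$.*

*Proof.* The first risk is at most the second, by the Hoffman–Wielandt inequality.

In the model of Theorem 1(ii), at least half of the eigenvalues equal $1\pm\epsilon\rho_n$. For every outcome,
$$\mathcal W(\hat F,F^{I})+\mathcal W(\hat F,F^{c_t})\ge\epsilon\rho_n/\sqrt2.$$
The first term has the same law in this model as under standard Brownian motion. Taking expectations gives the lower bound.

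For the upper bound, use $\hat c=I$ if $\Lambda_n>1$. Otherwise average $x_ix_i^{\mathsf T}$ over $k$ consecutive intervals whose union contains $t$, with $k$ as in (3). The matrices $x_ix_i^{\mathsf T}-n\int_{(i-1)/n}^{i/n}c_s\,ds$ are martingale differences, and $\mathbb E|x_i|^4\le Cp^2$ by the Burkholder–Davis–Gundy inequality. With (1),
$$\|\hat c-c_t\|_\star^2\le C\{p/k+q(k/n)^{2\gamma}\}\le C\rho_n^2.\qquad\square$$

So for $\gamma\le1/2$, and unlike the i.i.d. case, the spectrum is as hard to estimate as the whole matrix.

We next consider the estimator of LLLZ. We work at time zero, as their simulations do, so that
$$\hat c=k^{-1}\sum_{i\le k}x_ix_i^{\mathsf T},\qquad k\le n,\qquad p\to\infty,\qquad p/k\to\bar p\in(0,\infty).$$
Let $F^{y,H}$ be the Marčenko–Pastur law with ratio $y$ and population spectrum $H$. Put $\mathcal J=[K^{-1}(1-\sqrt{\bar p})_+^2,\,K(1+\sqrt{\bar p})^2]$.

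**Proposition 3** (Silverstein, 1995; Bai and Silverstein, 2004; Davidson and Szarek, 2001). *Suppose the $x_i$ are i.i.d. $N(0,c_0)$, with $c_0$ nonrandom, $K^{-1}I\preceq c_0\preceq KI$ and $F^{c_0}\to H$. Then:*

*(a) $F^{\hat c}\to F^{\bar p,H}$ weakly in probability.*

*(b) For any finite family of functions $f$ analytic near $\mathcal J$, the statistics $p\int f\,d(F^{\hat c}-F^{p/k,F^{c_0}})$ have a joint Gaussian limit determined by $\bar p$, $H$ and the functions.*

*Moreover, any fixed neighbourhood of $\mathcal J$ contains all eigenvalues of $\hat c$ with probability tending to one.*

**Theorem 4.** *Consider sequences of models in $\mathcal M_n$ for which $F^{c_0}$ converges weakly in probability to a nonrandom law $H$. Conclusion (a) holds for all such sequences if and only if $\Lambda_n\to0$. Conclusion (b), with the same limit, holds for all such sequences if and only if $p^2\Lambda_n\to0$.*

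*Proof.* For sufficiency we follow LLLZ and freeze the volatility. Let $\tilde x_i=\sqrt n\,\sigma_0(B_{i/n}-B_{(i-1)/n})$. Given $\mathcal F_0$, these are i.i.d. $N(0,c_0)$. Proposition 3 applies to them, by conditioning and a subsequence argument. The Itô isometry gives
$$\mathbb E|x_i-\tilde x_i|^2\le L^2pq\,(i/n)^{2\gamma}.\tag{4}$$

Let $\lambda_j$ and $\tilde\lambda_j$ be the ordered eigenvalues of the two sample covariance matrices. Mirsky's inequality for singular values and (4) give
$$\sum_j\big(\lambda_j^{1/2}-\tilde\lambda_j^{1/2}\big)^2\le k^{-1}\sum_{i\le k}|x_i-\tilde x_i|^2=O_P(p\Lambda_n).$$
This proves (a) when $\Lambda_n\to0$.

Both traces are $O_P(p)$, so the Cauchy–Schwarz inequality gives $\sum_j|\lambda_j-\tilde\lambda_j|=O_P(p\sqrt{\Lambda_n})$. If $p^2\Lambda_n\to0$, this sum is $o_P(1)$. With probability tending to one, all the eigenvalues then lie in a neighbourhood of $\mathcal J$ on which $f$ is Lipschitz. This proves (b).

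For necessity, let $O$ consist of the first $p$ rows of the orthogonal $q\times q$ discrete cosine matrix. Its entries are bounded by $\sqrt{2/q}$. The deterministic volatility
$$\sigma_s=\big(1+\min\{L\sqrt{q/2}\;s^\gamma,\ 1/4\}\big)\,O$$
belongs to $\mathcal M_n$ and has $c_0=I$. The $x_i$ are independent $N(0,v_iI)$ with $1\le v_i\le2$, and
$$\mathbb E(\operatorname{tr}\hat c-p)\ge\epsilon p\min\{1,\sqrt{\Lambda_n}\},\qquad\operatorname{Var}(\operatorname{tr}\hat c)\le C,\qquad\mathbb E\operatorname{tr}\hat c^2\le Cp.$$
If (a) holds, uniform integrability gives $p^{-1}\mathbb E\operatorname{tr}\hat c\to1$, which forces $\Lambda_n\to0$. If (b) holds for $f(x)=x$, then $\operatorname{tr}\hat c-p$ converges in law to $N(0,2\bar p)$. Its variance is bounded, so its mean tends to zero. This forces $p^2\Lambda_n\to0$. $\square$

**Remark 3.** Theorem 2 of LLLZ asserts (b) under $p^{3/2}\Lambda_n\to0$, $p^{3/2}/n\to0$ and $q/n\to0$. These conditions hold for $\gamma=1/2$ and $p=q=\lfloor n^{0.27}\rfloor$, yet $\operatorname{tr}\hat c-p\to\infty$ in probability in the example above. The exponent $3/2$ in the first condition must therefore be $2$. In their proof, the final bound on the eigenvalue differences uses a squared Frobenius norm where the preceding line gives the norm itself.

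## 4. Application to identity and sphericity tests

Fix $\varepsilon>0$. Within $\mathcal M_n$, we test $c_0=I$ against
$$p^{-1}\|c_0-I\|_F^2\ge\varepsilon^2\quad\text{a.s.},$$
and we test that $c_0$ is a multiple of $I$ against
$$p^{-1}\|c_0-p^{-1}\operatorname{tr}(c_0)I\|_F^2\ge\varepsilon^2\quad\text{a.s.}$$

**Theorem 5.** *Let $p\to\infty$. In either problem, tests with uniformly vanishing errors exist for every $\varepsilon>0$ if and only if $\Theta_n\to0$. Otherwise, for some $\varepsilon>0$ and infinitely many $n$, there is an alternative at which every test has power at most its size.*

*Proof.* Suppose that $\Theta_n$ is bounded away from zero along a subsequence. In Theorem 1(ii), $c_0$ is conjugate to $D$, so it has trace $p$ and $p^{-1}\|c_0-I\|_F^2\ge(\epsilon\rho_n)^2/2$. For small $\varepsilon$, this model is an alternative in both problems. Its data have the same law as those of standard Brownian motion, which satisfies both null hypotheses.

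Now let $\Theta_n\to0$. If $\gamma\le1/2$, the estimator in Theorem 3 estimates both distances uniformly consistently.

If $\gamma>1/2$, choose $k\to\infty$ with $k\le p$ and $k^{1+2\gamma}\Theta_n\to0$. Then $2k\le n$ eventually. We use inner products of distinct returns, as in Chen, Zhang and Zhong (2010):
$$T_1=\frac1{kp}\sum_{i\le k}|x_i|^2,\qquad T_2=\frac1{kp}\sum_{i\le k}(x_{2i-1}^{\mathsf T}x_{2i})^2.$$
With $\tilde x_i$ in place of $x_i$, their means given $\mathcal F_0$ are $p^{-1}\operatorname{tr}c_0$ and $p^{-1}\operatorname{tr}c_0^2$, and their conditional variances are $O(1/k)$.

By (4), $\max_{i\le2k}|x_i-\tilde x_i|=o_P(1)$. Since $k\le p$, we also have $\max_{i\le2k}|\tilde x_i|=O_P(\sqrt p)$. The replacement therefore changes $T_1$ and $T_2^{1/2}$ by $o_P(1)$, uniformly over $\mathcal M_n$. Thus $T_2-2T_1+1$ and $T_2-T_1^2$ consistently estimate the two squared distances. Reject when the relevant estimate exceeds $\varepsilon^2/2$. $\square$

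For $p=q\asymp n^a$, our conditions take the following form. Each is necessary and sufficient in $\mathcal M_n$.

| Task | Sharp condition | Condition in LLLZ |
|---|---|---|
| Marčenko–Pastur law for $\hat c$ | $a<2\gamma/(2\gamma+1)$ | $a<\gamma/(\gamma+1)$ |
| Central limit theorem for $\hat c$ | $a<2\gamma/(2\gamma+3)$ | $a<2\gamma/(2\gamma+5/2)$ |
| Estimating the spectrum by any method, $\gamma\le1/2$ | $a<2\gamma/(2\gamma+1)$ | – |
| Identification of the spectrum from standard Gaussian data, and testing by any method | $a<2\gamma/(2\bar\gamma+1)$ | – |

## 5. Conclusion and future work

Under entrywise Hölder continuity and unrestricted leverage, Gaussian data determine the limiting spot spectrum when $\Theta_n\to0$. When $\Theta_n\to\infty$, they determine only a lower bound for it in convex order. For $\gamma\le1/2$, the threshold coincides with the sharp range of the Marčenko–Pastur law, so no estimator is uniformly consistent beyond that range.

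Our examples depend on $n$ and on the sampling grid, as least favourable models usually do. We do not claim the same thresholds under smoothness in spectral norm, or for Itô semimartingale volatility with uniformly bounded characteristics. Two questions remain open within Assumption 1. One is the exact shape of $\mathcal I$ when $\Theta_n$ has a finite positive limit. The other is the threshold for estimating the whole spectrum when $\gamma>1/2$.
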